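# Angle-Based Sensor Network Localization Without Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the semi-definite relaxation of angle-based sensor network localization (ASNL), introduced by Jing, Wan and Dai, needs triangles in order to be exact. For noise-free measurements in any fixed dimension $d\ge2$, the answer is no. We first give a sufficient condition for exactness in terms of the spectra of a weighted Laplacian and a stiffness matrix. We then prove that, when the anchors affinely span $\mathbb R^d$, the relaxation is exact on every sufficiently strong regular expander, at all general-position configurations that are spread away from every hyperplane. This includes graphs of bounded degree and logarithmic girth. Finally, we place $n$ sensors uniformly in the unit cube, with a fixed number (at least $d+1$) of anchors and a sensing range $r$ satisfying $nr^d\ge(\ln n)^{2d+2}$, and we activate the in-range links in random order. With high probability, the relaxation is exact from the moment every unknown sensor has two neighbors, and no method can localize the network earlier.

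**Index Terms.** Network localization, angle rigidity, semi-definite relaxation, expander graphs, hitting time.

## I. Introduction

In ASNL, every sensor measures the unsigned angles between its neighbors, a few anchors know their positions, and the other positions must be recovered. No distances and no common coordinate frame are available. Jing, Wan and Dai [1] relaxed this non-convex problem to a semi-definite program (SDP) with one matrix variable for the positions and one for the edge lengths. They proved exactness for acute-triangulated networks [1, Theorem 5], using the angle sum of each triangle. To our knowledge, this is the only published graphical condition for exactness.

More is known about uniqueness of the solution. In the plane, infinitesimal angle rigidity is equivalent to infinitesimal bearing rigidity [2]. Huang, Jing, Zhao and Song [3] recently showed that angles determine a generic planar framework exactly when its graph has a spanning Laman subgraph, and they designed a distributed protocol. Uniqueness does not imply exactness, because the SDP also admits higher-dimensional positions and vector-valued edge lengths.

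Sparse random networks have been studied for other measurements. Generic distance rigidity in $\mathbb R^d$ appears in the Erdős–Rényi process as soon as the minimum degree is $d$ [4]; see [5] for expanders. Convex recovery guarantees are known for distances on random geometric graphs [6], and for directions in a common frame on Erdős–Rényi graphs [7]. Those measurements give linear constraints on the Gram matrix or on the positions, whereas angles give neither.

This leads to our question: *can the relaxation of [1] localize a network with few triangles, or with no short cycles at all?* Our contributions are as follows.

- We give a spectral condition for exactness that does not refer to cycles (Theorem 1).
- We prove exactness on strong regular expanders, simultaneously at all spread configurations in general position (Theorem 3). The girth can be logarithmic in $n$ (Corollary 2).
- We show that, without anchors, the relaxation has spurious solutions on nearly collinear triangle-free frameworks, and on regular graphs of degree 3 to 6 and large girth (Theorem 4).
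- For random networks with $nr^d\ge(\ln n)^{2d+2}$, we prove that, with high probability, exactness and localizability begin with the same link (Theorem 5). At that moment almost every sensor lies in no triangle.

Section II recalls the SDP and two facts about expanders. Section III introduces SDP fixability and the spectral condition. Sections IV and V treat expanders and random networks. Section VI concludes, and the longer proofs are in the Appendix.

**Notation:** $\mathcal G=(\mathcal V,\mathcal E)$ is a simple undirected graph on $n$ vertices, and $\mathcal N_i$ is the neighbor set of $i$. The dimension $d\ge2$ is fixed. A configuration $p$ consists of $n\ge d+1$ distinct points of $\mathbb R^d$, with centroid $\bar p$. It is in *general position* if any $d+1$ of its points are affinely independent. The pair $(\mathcal G,p)$ is a framework. We write $p_{ij}=p_i-p_j$ and $g_{ij}=p_{ij}/\|p_{ij}\|$. A vertex $i$ is *full* if the vectors $p_{ij}$, $j\in\mathcal N_i$, span $\mathbb R^d$. The all-ones matrix is $J$, matrix norms are spectral norms, and eigenvalues are counted with multiplicity. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

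## II. Preliminaries

### A. ASNL and Its Relaxation

Sensors $1,\dots,n_a$ are anchors, and the other $n_s=n-n_a$ sensors are unknown. The grounded graph $\hat{\mathcal G}=(\mathcal V,\hat{\mathcal E})$ is obtained from the sensing graph $\mathcal G$ by joining all pairs of anchors. The data are the anchor positions and the cosines $a_{ijk}=g_{ij}^\top g_{ik}$ for $(i,j),(i,k)\in\hat{\mathcal E}$. The network is *angle localizable* if $p$ is the only configuration with these data.

Let $f_i\in\mathbb R^{d+n_s}$ be $(p_i^\top,\mathbf 0)^\top$ for an anchor and $(\mathbf 0,e_{i-n_a}^\top)^\top$ otherwise, where $e_j$ is a standard basis vector. The relaxation [1, (5)] seeks $Y$, and a matrix $D$ indexed by $\hat{\mathcal E}$, such that
$$
\begin{gathered}
(f_i-f_j)^\top Y(f_i-f_k)=a_{ijk}D_{ij,ik},\qquad (i,j),(i,k)\in\hat{\mathcal E},\\
Y_{1:d,1:d}=I_d,\qquad Y\succeq0,\qquad D\succeq0 .
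\end{gathered}\tag{1}
$$
The case $j=k$ is included. Let the columns of $X$ be the true positions of the unknown sensors. We call (1) *exact* if every solution has $Y=(I_d\ \ X)^\top(I_d\ \ X)$. Every configuration consistent with the data gives a solution of (1), so exactness implies angle localizability.

### B. Expanders and Random Graphs

A $\Delta$-regular graph with $\Delta\ge1$ and adjacency matrix $A$ is an *$\varepsilon$-expander* if $\|A-\frac{\Delta}{n}J\|\le\varepsilon\Delta$.

**Lemma 1** ([8]). If $\Delta-1$ is a prime congruent to 1 modulo 4, there are infinitely many $\Delta$-regular $(2\sqrt{\Delta-1}/\Delta)$-expanders with girth at least $\frac23\log_{\Delta-1}n$.

**Lemma 2** ([9, Theorem 5.2]). For every $c_0>0$ there is $C_0$ with the following property. If each pair of $n$ vertices is joined independently with probability $t\ge c_0\ln n/n$, then $\|A-\mathbb EA\|\le C_0\sqrt{nt}$ with probability at least $1-1/n$.

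## III. SDP Fixability

Following the treatment of distances by So and Ye [10], we read solutions of (1) as realizations in higher dimensions.

**Definition 1.** A *lift* of $(\mathcal G,p)$ consists of vectors $y_i$, $i\in\mathcal V$, and $z_{ij}=z_{ji}$, $(i,j)\in\mathcal E$, in two Euclidean spaces of arbitrary dimensions, such that
$$
\langle y_i-y_j,\,y_i-y_k\rangle=\langle p_{ij},p_{ik}\rangle\,\langle z_{ij},z_{ik}\rangle,\qquad i\in\mathcal V,\ \ j,k\in\mathcal N_i. \tag{2}
$$
The lift is *trivial* if all $z_{ij}$ equal one vector $z$, and $y_i=Tp_i+\tau$ for a vector $\tau$ and a matrix $T$ with $T^\top T=\|z\|^2I_d$. The framework is *SDP fixable* if all its lifts are trivial.

This property is invariant under similarities of $p$.

**Lemma 3.** Let $(\mathcal G,p)$ be SDP fixable.

(i) Every configuration $q$, in any dimension, that has the same angles as $(\mathcal G,p)$ is similar to $p$.

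(ii) If the anchors affinely span $\mathbb R^d$, then (1) is exact.

*Proof:* For (i), apply Definition 1 to $y=q$ and $z_{ij}=\|q_i-q_j\|/\|p_{ij}\|$.

For (ii), write $Y=F^\top F$, where the first $d$ columns of $F$ form $T_0=(I_d\ \ \mathbf 0)^\top$. Write $D$ as the Gram matrix of vectors $\|p_{ij}\|z_{ij}$, and put $y_i=Ff_i$. These vectors satisfy (2), so $y_i=Tp_i+\tau$ for all $i$. Every anchor satisfies $y_i=T_0p_i$, which forces $T=T_0$ and $\tau=0$. Hence $F=T_0(I_d\ \ X)$. ∎

Part (i) is the dimension-invariant angle fixability studied in [1].

### A. A Spectral Condition

Given edge weights $w_{ij}>0$, define the Laplacian $L$ on $\mathbb R^n$ and the stiffness matrix $K$ on $\mathbb R^{dn}$ by
$$
\phi^\top L\phi=\sum_{(i,j)\in\mathcal E}w_{ij}(\phi_i-\phi_j)^2,\qquad
x^\top Kx=\sum_{(i,j)\in\mathcal E}w_{ij}\big(g_{ij}^\top(x_i-x_j)\big)^2 ,
$$
where each edge is counted once.

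**Theorem 1.** Suppose that $(\mathcal G,p)$ has a full vertex, and that there are positive weights and $\lambda>0$ such that

(C1) $\sum_{j\in\mathcal N_i}w_{ij}p_{ij}=\lambda(p_i-\bar p)$ for every $i$;

(C2) $L$ has at most $d+1$ eigenvalues in $[0,\lambda]$;

(C3) $K$ has at most one eigenvalue in $[\lambda,\infty)$.

Then $(\mathcal G,p)$ is SDP fixable.

*Proof:* By (C1), the $d$ centered coordinate functions of $p$ are eigenvectors of $L$ with eigenvalue $\lambda$. They are independent because some vertex is full. The constant vector has eigenvalue 0. Thus (C2) gives $L^2-\lambda L\succeq0$, and the kernel of this matrix consists of the affine functions of $p$.

Write $K=R^\top R$ with $(Rx)_{ij}=\sqrt{w_{ij}}\,g_{ij}^\top(x_i-x_j)$. By (C1), the vector $Rp=(\sqrt{w_{ij}}\|p_{ij}\|)_{ij}$ is an eigenvector of $RR^\top$ with eigenvalue $\lambda$. Thus (C3) gives $\lambda I-RR^\top\succeq0$, with kernel spanned by $Rp$.

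Now take a lift. Let $y^s\in\mathbb R^n$ collect the $s$-th coordinates of the $y_i$. Let $\zeta^t$ have entries $\sqrt{w_{ij}}\|p_{ij}\|z_{ij}^t$, so that $(R^\top\zeta^t)_i=\sum_jw_{ij}z_{ij}^tp_{ij}$. Multiplying (2) by $w_{ij}w_{ik}$ and summing over $i,j,k$ gives
$$\sum_s\|Ly^s\|^2=\sum_t\|R^\top\zeta^t\|^2 .$$
Multiplying the equations with $j=k$ by $w_{ij}$ and summing over the edges gives
$$\sum_s(y^s)^\top Ly^s=\sum_t\|\zeta^t\|^2 .$$
Therefore
$$
\sum_s(y^s)^\top(L^2-\lambda L)y^s+\sum_t(\zeta^t)^\top(\lambda I-RR^\top)\zeta^t=0 .
$$
Every term is nonnegative and hence zero. So $y_i=Tp_i+\tau$, and all $z_{ij}$ equal one vector $z$. At a full vertex, (2) now gives $T^\top T=\|z\|^2I_d$. ∎

**Remark 1.** Conditions (C1) and (C2) make $p$ a spectral realization of the weighted graph, a notion studied in [11], [12]. The matrix $L^2-\lambda L$ plays the role of Connelly's positive semi-definite stress [13]. With angles the edge lengths are unknown as well, and (C3) controls them.

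### B. Extending SDP Fixable Frameworks

The next lemma carries the vertex addition of [1, Lemma 7] over to lifts.

**Lemma 4.** An SDP fixable framework remains SDP fixable after either of the following operations:

(i) joining an existing vertex $k$ to a full vertex;

(ii) joining a new vertex $k$ to at least two full vertices, by edges that are not all parallel.

*Proof:* A lift of the new framework is trivial on the old one, say with data $T,\tau,z$. Put $h=y_k-Tp_k-\tau$, and put $\delta_i=z_{ki}-z$ for each new edge $(k,i)$. For every old neighbor $l$ of $i$, equation (2) at $i$ gives $\langle h,Tp_{li}\rangle=\langle p_{ki},p_{li}\rangle\langle\delta_i,z\rangle$. Since $i$ is full,
$$T^\top h=\langle\delta_i,z\rangle\,p_{ki}.$$
In case (i), $h=0$. In case (ii), $T^\top h$ is a multiple of each of two non-parallel vectors. In both cases $T^\top h=0$ and $\langle\delta_i,z\rangle=0$.

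For new edges $(k,i)$ and $(k,j)$, equation (2) at $k$ now reads
$$\|h\|^2=\langle p_{ki},p_{kj}\rangle\langle\delta_i,\delta_j\rangle .$$
Taking $j=i$ gives $\|\delta_i\|=\|h\|/\|p_{ki}\|$. In case (ii), a non-parallel pair then gives $\|h\|^2\le|g_{ki}^\top g_{kj}|\,\|h\|^2$, so again $h=0$. Hence every $\delta_i$ vanishes. ∎

**Definition 2.** A nonempty set $\mathcal U\subseteq\mathcal V$ is a *seed* if some subframework with vertex set $\mathcal U$ is SDP fixable and has only full vertices. The *closure* of $\mathcal U$ is obtained by repeatedly adding any vertex that has at least $d$ neighbors in the current set.

**Corollary 1.** Let $p$ be in general position, and let $\mathcal C$ be the closure of a seed. If the vertices outside $\mathcal C$ are pairwise non-adjacent and have degree at least 2, then $(\mathcal G,p)$ is SDP fixable.

*Proof:* Add the remaining edges inside the seed by Lemma 4(i). Then add the other vertices of $\mathcal C$ in order by Lemma 4(ii). Each is full when added, by general position. Finally add the vertices outside $\mathcal C$ by Lemma 4(ii). ∎

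## IV. ASNL on Expanders

In this section we find a seed using expansion alone, and then grow it to the whole network.

### A. Finding a Seed

Points $u_0,\dots,u_d$ of the closed unit ball form a *$\sigma$-simplex* if each $u_a$, $a\ge1$, is at distance at least $\sigma$ from the affine hull of $u_0,\dots,u_{a-1}$.

**Theorem 2.** For every $\sigma>0$ there are $\eta\in(0,\sigma/2)$ and $\varepsilon>0$, depending only on $d$ and $\sigma$, with the following property. Let $u_0,\dots,u_d$ be a $\sigma$-simplex. For each $a$, let $\mathcal V_a$ be a set of $N\ge1$ sensors within distance $\eta$ of $u_a$. Suppose that the adjacency matrix $A$ of the subgraph induced by $\bigcup_a\mathcal V_a$ satisfies
$$\Big\|A-\frac{\kappa}{N}J\Big\|\le\varepsilon\kappa\tag{3}$$
for some $\kappa>0$. Then $\bigcup_a\mathcal V_a$ contains a seed with at least $N$ vertices.

*Proof:* See Appendix. ∎

The proof gives the edges inside a cluster slightly more weight than those between clusters. The extra weight is large enough for (C2) and small enough for (C3). Condition (C1) then holds approximately, and a small relative change of each weight makes it exact.

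### B. Exactness at All Spread Configurations

**Definition 3.** Let $0<\alpha<1$. A configuration is *$\alpha$-spread* if, after a similarity, it lies in the unit ball and, for every hyperplane, at least $\alpha n$ of its points are at distance at least $\alpha$ from that hyperplane.

**Theorem 3.** For every $d\ge2$ and $\alpha\in(0,1)$ there is $\varepsilon_0>0$ such that, if $\mathcal G$ is an $\varepsilon_0$-expander and $p$ is $\alpha$-spread and in general position, then $(\mathcal G,p)$ is SDP fixable. In particular, (1) is exact for any choice of at least $d+1$ anchors.

*Proof:* Take $\eta$ and $\varepsilon$ from Theorem 2 with $\sigma=\alpha/2$. Cover the unit ball by $M=M(d,\eta)$ balls of radius $\eta$ centered in it, and put
$$\varepsilon_0=\frac{\alpha}{M}\min\Big\{\varepsilon,\frac1{2d}\Big\},\qquad N=\Big\lceil\frac{\alpha n}{M}\Big\rceil .$$
Call a ball heavy if it contains at least $N$ sensors. By the pigeonhole principle, for every hyperplane there is a heavy ball whose center is at distance at least $\alpha-\eta\ge\sigma$ from it. We can therefore choose successive heavy centers $u_0,\dots,u_d$ that form a $\sigma$-simplex.

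Take $N$ sensors from each of these balls, and let $\kappa=\Delta N/n\ge\alpha\Delta/M$. Passing to a principal submatrix does not increase the norm, and $\varepsilon_0\Delta\le\varepsilon\kappa$. So (3) holds, and there is a seed whose closure $\mathcal C$ has at least $\alpha n/M$ vertices.

A graph with an edge has an adjacency eigenvalue at most $-1$, so $\Delta\ge1/\varepsilon_0$. The second smallest eigenvalue of the unweighted Laplacian is at least $(1-\varepsilon_0)\Delta\ge\Delta/2$. Hence the number of edges leaving $\mathcal C$ is at least
$$\frac{\Delta}{2}\cdot\frac{|\mathcal C|\,|\mathcal V\setminus\mathcal C|}{n}\ge d\,|\mathcal V\setminus\mathcal C| .$$
Every vertex outside $\mathcal C$ has at most $d-1$ neighbors in $\mathcal C$, so $\mathcal C=\mathcal V$. Corollary 1 and Lemma 3 complete the proof. ∎

The configuration may be chosen after the graph is known. Combining Theorem 3 with Lemma 1 answers our question.

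**Corollary 2.** For every $d\ge2$ and $\alpha\in(0,1)$ there are a degree $\Delta$ and infinitely many $\Delta$-regular sensing graphs of girth at least $\frac23\log_{\Delta-1}n$ on which (1) is exact, for every $\alpha$-spread configuration in general position and every set of at least $d+1$ anchors.

The edges that the grounded graph adds between anchors are not used in the proof.

### C. The Role of the Hypotheses

Some condition on the configuration is needed, and the degree cannot be too small.

**Theorem 4.** (i) For every triangle-free graph $\mathcal G$ with at least two edges there is $\theta>0$ such that $(\mathcal G,p)$ is not SDP fixable whenever all edges make angles less than $\theta$ with one line.

(ii) There is a constant $g_0$ such that no framework on a $\Delta$-regular graph with $3\le\Delta\le6$ and girth at least $g_0$ is SDP fixable.

*Proof:* See Appendix. ∎

**Remark 2.** For small $\alpha$, the graphs in Corollary 2 are SDP fixable on one nonempty open set of configurations and, by Theorem 4(i), fail to be so on another. Thus SDP fixability is not a generic property, in contrast to planar angle fixability [3].

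## V. ASNL on Random Networks

A network with a short sensing range is not an expander. However, Theorem 2 needs expansion in only one small region, and randomly available links provide it.

Let $p_1,\dots,p_n$ be independent and uniform in $[0,1]^d$. Let the graph $\mathcal H$ join all pairs at distance at most $r=r(n)\le\sqrt d$. Give the edges of $\mathcal H$ independent uniform labels in $[0,1]$, and let $\mathcal G(t)$ consist of the edges with label at most $t$. For fixed $t$, this is a soft random geometric graph [14]. For $r=\sqrt d$, the process is the Erdős–Rényi process.

**Theorem 5.** Fix $d\ge2$ and $n_a\ge d+1$, and suppose $\nu:=nr^d\ge(\ln n)^{2d+2}$. Then w.h.p., for all $t\in[0,1]$ simultaneously, the following statements about the network with sensing graph $\mathcal G(t)$ are equivalent:

(i) $(\mathcal G(t),p)$ is SDP fixable;

(ii) the relaxation (1) is exact;

(iii) the network is angle localizable;

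(iv) every unknown sensor has at least two neighbors.

Moreover, w.h.p. there is a first time $t^*$ at which they hold, and only $o(n)$ sensors lie in triangles of $\mathcal G(t^*)$. If $\nu\ge n^\beta$ for a fixed $\beta>0$, then w.h.p. no subgraph of $\mathcal G(t^*)$ on more than $2+1/\beta$ vertices has a bilateration ordering.

*Proof:* See Appendix. ∎

Here a bilateration ordering starts from a triangle and joins each new vertex to at least two earlier ones.

**Remark 3.** The threshold degree is 2 in every dimension, whereas distance rigidity requires degree $d$ [4]. The last assertion shows that for $\nu\ge n^\beta$ the SDP succeeds when the bilateration hypothesis of [1, Theorem 10] holds only on subnetworks of bounded size.

## VI. Conclusions

Expansion can take the place of triangles in the semi-definite relaxation of ASNL. The relaxation is exact on strong expanders at all spread configurations in general position. On the random networks of Section V, it is w.h.p. exact whenever the network is localizable.

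All results concern exact measurements, and we have not optimized the constants. We leave open error bounds under noise, the regime $nr^d<(\ln n)^{2d+2}$, and the least degree for which regular graphs of arbitrarily large girth can be SDP fixable.

## VII. Appendix: Proofs for Theorems 2, 4 and 5

### Proof of Theorem 2

The $\sigma$-simplices form a compact family of non-degenerate simplices. All constants below, including those in $O(\cdot)$, can therefore be chosen to depend only on $d$ and $\sigma$. We take $\eta\le1/2$ small in terms of these constants, and then choose $\varepsilon$ with
$$8(d+1)\varepsilon^2/\eta^2+\varepsilon\le\eta/2.\tag{4}$$
The sets $\mathcal V_a$ are disjoint because $2\eta<\sigma$.

*Step 1: Removing irregular vertices.* We use the core construction of Alon and Kahale [15]. Let $\mathcal X_0$ consist of the vertices whose number of neighbors in some $\mathcal V_b$ differs from $\kappa$ by more than $\eta\kappa/2$. Applying (3) to the indicator vectors of the $\mathcal V_b$ gives $|\mathcal X_0|\le4(d+1)\varepsilon^2N/\eta^2$.

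Start with $\mathcal X=\mathcal X_0$, and repeatedly add a vertex with more than $\eta\kappa/2$ neighbors in $\mathcal X$. If $\mathcal X_0$ is empty, nothing is added. If $\mathcal X$ reached size $2|\mathcal X_0|>0$, it would satisfy $\mathbf 1_{\mathcal X}^\top A\mathbf 1_{\mathcal X}>\eta\kappa|\mathcal X|/2$. But (3) and (4) give
$$\mathbf 1_{\mathcal X}^\top A\mathbf 1_{\mathcal X}\le\kappa|\mathcal X|\big(|\mathcal X|/N+\varepsilon\big)\le\eta\kappa|\mathcal X|/2 .$$
So the process stops with $|\mathcal X|\le2|\mathcal X_0|\le\eta N$.

Put $\mathcal U_a=\mathcal V_a\setminus\mathcal X$ and $\mathcal U=\bigcup_a\mathcal U_a$. From now on we work in the framework induced by $\mathcal U$. We have $(1-\eta)N\le|\mathcal U_a|\le N$, so $|\mathcal U|\ge N$. Every vertex has between $(1-\eta)\kappa$ and $(1+\eta)\kappa$ neighbors in each $\mathcal U_b$. In particular it has a neighbor in every other cluster, so it is full for small $\eta$. We call an edge a *cross edge* if it joins different clusters.

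*Step 2: A comparison formula.* Let $x=(x_i)_{i\in\mathcal U}$ be scalar-valued or $\mathbb R^d$-valued. Let $m_a$ be its mean on $\mathcal U_a$, and put $\xi_i=x_i-m_a$ for $i\in\mathcal U_a$. Let $B_{ab}=B_{ba}$ be symmetric matrices of norm at most 2, and let $a(i)$ denote the cluster of $i$. Then
$$
\begin{aligned}
\frac1\kappa\sum_{(i,j)}(x_i-x_j)^\top B_{a(i)a(j)}(x_i-x_j)
={}&N\sum_{a<b}(m_a-m_b)^\top B_{ab}(m_a-m_b)\\
&+\sum_i\xi_i^\top\Big(\sum_bB_{a(i)b}\Big)\xi_i+O(\eta)\|x\|^2 .
\end{aligned}\tag{5}
$$
To see this, expand the left side. In the square terms, replace each degree into a cluster by $\kappa$. In the mixed terms, replace each block of $A$ by $(\kappa/N)J$. Finally replace $|\mathcal U_a|$ by $N$. Each replacement costs $O(\eta)\|x\|^2$, by Step 1, (3) and the bound $N\|m\|^2\le2\|x\|^2$.

*Step 3: The two spectral gaps.* Let $v_{ab}=(u_a-u_b)/\|u_a-u_b\|$, and let $u^\circ=(u_a-\bar u)_a$ be the centered simplex. There is $\gamma\in(0,1]$ such that
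$$
\sum_{b\ne a}v_{ab}v_{ab}^\top\preceq(d-2\gamma)I_d\quad\text{for all }a,\tag{6}
$$
$$
\sum_{a<b}\big(v_{ab}^\top(m_a-m_b)\big)^2\le(d+1-\gamma)\|m\|^2\quad\text{for all }m\perp u^\circ.\tag{7}
$$
Indeed, the matrix in (6) is positive definite with trace $d$, and $d\ge2$. For arbitrary $m$, the left side of (7) is at most $\sum_{a<b}\|m_a-m_b\|^2\le(d+1)\|m\|^2$. Equality throughout requires $\sum_am_a=0$ and that each $m_a-m_b$ be a multiple of $u_a-u_b$. The triangular faces of the simplex force these multiples to agree, so $m$ is then a multiple of $u^\circ$. Compactness gives a uniform $\gamma$.

Set $\lambda=d+1$. Let $w^0_{ij}=1/\kappa$ on cross edges and $w^0_{ij}=(1+\gamma)/\kappa$ on the other edges, and let $L^0$ and $K^0$ be the corresponding matrices. The scalar case of (5) gives
$$x^\top L^0x\ge(\lambda+\gamma-O(\eta))\|x\|^2\quad\text{if } m=0.\tag{8}$$
Next, $g_{ij}g_{ij}^\top\preceq v_{ab}v_{ab}^\top+O(\eta)I_d$ on edges between $\mathcal U_a$ and $\mathcal U_b$, $a\ne b$, and $g_{ij}g_{ij}^\top\preceq I_d$ on all edges. Apply (5) with $B_{ab}=v_{ab}v_{ab}^\top$ and $B_{aa}=(1+\gamma)I_d$. By (6) and (7),
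$$x^\top K^0x\le(\lambda-\gamma+O(\eta))\|x\|^2\quad\text{if } m\perp u^\circ.\tag{9}$$
The subspaces in (8) and (9) have codimensions $d+1$ and 1, respectively.

*Step 4: An $\ell^1$ rigidity inequality.* For $\mathbb R^d$-valued $x$, put
$$\|x\|_1=\sum_i\|x_i\|,\qquad \Phi(x)=\frac1\kappa\sum_{\text{cross }(i,j)}|p_{ij}^\top(x_i-x_j)| .$$
Let $\mathcal M$ be the space of infinitesimal rigid motions $(\Omega p_i+\tau)_i$, where $\Omega^\top=-\Omega$. Adding an element of $\mathcal M$ does not change $\Phi$. We claim that
$$\min_{x'\in\mathcal M}\|x-x'\|_1=O(\Phi(x)).\tag{10}$$

Fix $a\ne b$, and let $\mathcal E_{ab}$ be the set of edges between $\mathcal U_a$ and $\mathcal U_b$. Let $\phi$ be a scalar function supported on $\mathcal U_a\cup\mathcal U_b$ with sum zero. Its two cluster means have a nonpositive product. So (5), with $B_{ab}=B_{ba}=1$ and all other blocks zero, gives
$$\sum_{\mathcal E_{ab}}(\phi_i-\phi_j)^2\ge\kappa\|\phi\|^2/2 .$$
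Apply this to centered indicator functions. Every set $\mathcal Z$ containing at most half of $\mathcal U_a\cup\mathcal U_b$ is then left by at least $\kappa|\mathcal Z|/4$ edges of $\mathcal E_{ab}$. Integrating over level sets, any function $\phi$ on $\mathcal U_a\cup\mathcal U_b$ with median $\mu$ satisfies
$$\sum_{i\in\mathcal U_a\cup\mathcal U_b}|\phi_i-\mu|\le\frac4\kappa\sum_{\mathcal E_{ab}}|\phi_i-\phi_j|.\tag{11}$$

Take $\phi_i=(u_a-u_b)^\top x_i$, and put $\Psi=\Phi(x)+\eta\|x\|_1$. For $i\in\mathcal U_a$ and $j\in\mathcal U_b$ we have $\|p_{ij}-(u_a-u_b)\|\le2\eta$, and all degrees are $O(\kappa)$. So the right side of (11) is $O(\Psi)$. Both cluster means of $\phi$ are therefore within $O(\Psi/N)$ of $\mu$, and
$$\sum_{i\in\mathcal U_a}|(u_a-u_b)^\top\xi_i|=O(\Psi),\qquad |(u_a-u_b)^\top(m_a-m_b)|=O(\Psi/N).$$

The vectors $u_a-u_b$, $b\ne a$, form a basis, so the first bound gives $\|\xi\|_1=O(\Psi)$. Let $(\Omega u_a+\tau)_a$ be the orthogonal projection of $m$ onto the infinitesimal rigid motions of the simplex. Then $\|\Omega\|=O(\|m\|)=O(\|x\|_1/N)$. A non-degenerate simplex is infinitesimally rigid, so the second bound gives $\|m_a-\Omega u_a-\tau\|=O(\Psi/N)$. For $i\in\mathcal U_a$,
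$$x_i-\Omega p_i-\tau=\xi_i+(m_a-\Omega u_a-\tau)-\Omega(p_i-u_a).$$
Summing norms yields $\min_{x'\in\mathcal M}\|x-x'\|_1=O(\Phi(x)+\eta\|x\|_1)$. Apply this to an element of least $\|\cdot\|_1$-norm in $x+\mathcal M$. For small $\eta$, the last term is absorbed into the left side, which proves (10).

*Step 5: Correcting the weights.* The residual in (C1) is
$$\rho_i=\lambda(p_i-\bar p)-\sum_jw^0_{ij}p_{ij},$$
where $\bar p$ is the centroid of $\mathcal U$. For $i\in\mathcal U_a$, both terms equal $(d+1)(u_a-\bar u)+O(\eta)$, so $\|\rho_i\|=O(\eta)$. Both terms, viewed as vectors indexed by $\mathcal U$, are orthogonal to $\mathcal M$. Hence (10) gives $|\rho^\top x|=O(\eta)\Phi(x)$ for all $x$.

By the Hahn–Banach theorem and $\ell^1$–$\ell^\infty$ duality, there are numbers $s_{ij}$ on the cross edges with $\max|s_{ij}|=O(\eta)$ and
$$\rho^\top x=\frac1\kappa\sum_{\text{cross }(i,j)}s_{ij}\,p_{ij}^\top(x_i-x_j)\quad\text{for all }x .$$
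Put $s_{ij}=0$ on the other edges, and let $w_{ij}=(1+s_{ij})w^0_{ij}$. These weights are positive and satisfy (C1). They change the forms in (8) and (9) by factors $1+O(\eta)$. For small $\eta$, the Courant–Fischer theorem gives (C2) and (C3). By Theorem 1, $\mathcal U$ is a seed. ∎

### Proof of Theorem 4

(i) For an orientation of $\mathcal G$, let $B$ be the edge–vertex incidence matrix. We first show that some positive definite matrix $Z^0$ agrees with $BB^\top$ at every pair of equal or adjacent edges. Otherwise, separation from the positive definite cone gives a nonzero $W\succeq0$ that vanishes at all pairs of disjoint edges and satisfies $\operatorname{trace}(WBB^\top)\le0$. Then $WB=0$, so row $e$ of $W$ is a circulation supported on the edges meeting $e$. These edges form a tree because $\mathcal G$ is triangle-free. Hence $W=0$, a contradiction.

Orient the edges along the given line, so that their unit vectors satisfy $g_e^\top g_f\ge\cos2\theta$. Obtain $Z$ from $Z^0$ by dividing the entry of each adjacent pair $e,f$ by $g_e^\top g_f$. There are finitely many orientations, so $Z\succ0$ once $\theta$ is small in terms of $\mathcal G$. Choose orthonormal vectors $y_i$, and choose vectors $\|p_{ij}\|z_{ij}$ with Gram matrix $Z$. Then (2) holds. The $z_{ij}$ are linearly independent, so the lift is not trivial.

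(ii) Let $\mu$ be the spectral measure, at a vertex, of the adjacency operator of the infinite $\Delta$-regular tree. Its support is $[-2\sqrt{\Delta-1},2\sqrt{\Delta-1}]$ [16]. Put $\psi(x)=(\Delta-x)(\Delta-2-x)$, so that $\int\psi\,d\mu=\Delta(\Delta-1)>0$.

For $3\le\Delta\le6$ we have $\Delta-2<2\sqrt{\Delta-1}<\Delta$, so $\psi$ is negative near the right end of the support. By polynomial approximation, $\int\phi^2\psi\,d\mu<0$ for some polynomial $\phi$. Hence $P=\phi^2+c$ satisfies $\int P\psi\,d\mu=0$ for some $c>0$.

Let the vectors $y_i$ have Gram matrix $P(A)\succ0$. If the girth is large in terms of $\deg P$, the entries of $P(A)$ at pairs of vertices within distance 2 equal the corresponding entries on the tree. So $\langle y_i-y_j,y_i-y_k\rangle$ has one value $\omega$ for all $i$ and all distinct $j,k\in\mathcal N_i$, and
$$\Delta(\Delta-1)\,\omega=\Big\|\sum_{j\in\mathcal N_i}(y_i-y_j)\Big\|^2-\sum_{j\in\mathcal N_i}\|y_i-y_j\|^2=\int P\psi\,d\mu=0 .$$
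Mutually orthogonal vectors $z_{ij}$ of lengths $\|y_i-y_j\|/\|p_{ij}\|>0$ now complete a nontrivial lift. ∎

### Proof of Theorem 5

Almost surely $p$ is in general position, so (i) ⇒ (ii) ⇒ (iii). An unknown sensor of degree at most 1 can be moved without changing any angle, so (iii) ⇒ (iv). It remains to prove (iv) ⇒ (i) and the last two assertions.

*Step 1: The positions.* Divide the cube into congruent cells of side $1/\lceil2\sqrt d/r\rceil$. Two cells are *close* if they coincide or share a facet. The sensors in two close cells form a clique of $\mathcal H$.

Fix one cell, and identify its inscribed ball with the unit ball by a similarity. In these coordinates take $u_0=0$ and $u_a=e_a/2$, and take $\eta,\varepsilon$ from Theorem 2 with $\sigma=1/2$.

By Chernoff's inequality, there are constants $c,C>0$ such that w.h.p. all the following numbers lie in $[c\nu,C\nu]$: the number of sensors in each cell, the number in each ball of radius $\eta$ about a point $u_a$, and each degree in $\mathcal H$. Fix such a configuration. From now on only the labels are random.

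*Step 2: Two times.* Put $\pi_i(t)=(1-t)^{\deg_{\mathcal H}(i)}$, and define $t_0$ by $\sum_i\pi_i(t_0)=\ln n$. The degree bounds give $t_0=\Theta(\ln n/\nu)=o(1)$. In particular, $(1-t_0)^{c\nu/2}\le n^{-c'}$ for a constant $c'>0$.

The number of isolated vertices of $\mathcal G(t_0)$ has mean $\ln n$ and variance at most $\ln n+2t_0\ln^2n$, so w.h.p. it is positive. Each of the $n_a$ anchors has a binomial degree with mean tending to infinity, so w.h.p. all anchors have degree at least 2 in $\mathcal G(t_0)$. Thus (iv) fails for $t\le t_0$, and for $t>t_0$ it implies that the minimum degree is at least 2.

Let $t_1=C_1\ln n/\nu\ge t_0$, where the constant $C_1$ is so large that w.h.p. $\mathcal G(t_1)$ has minimum degree at least $d$.

We will use the following bound. If $Z$ is binomial with parameters $b$ and $t_0$, and $b\le C\nu s$, then Markov's inequality for $(\ln n)^{-Z}$ gives
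$$
\Pr\big(Z\le(d-1)s\big)\le(\ln n)^{(d-1)s}\Big(1-t_0+\frac{t_0}{\ln n}\Big)^b\le(C_2\ln^{d-1}n)^s(1-t_0)^b\tag{12}
$$
for a constant $C_2$.

*Step 3: Three properties that hold w.h.p.*

**(P1)** *$\mathcal G(t_0)$ has a seed of at least $c\nu$ sensors in one cell.*

Choose $N=\lceil c\nu\rceil$ sensors in each of the $d+1$ balls. They induce an Erdős–Rényi graph with edge probability $t_0$. Put $\kappa=Nt_0=\Theta(\ln n)$. By Lemma 2, w.h.p. $\|A-t_0J\|=O(\sqrt\kappa)\le\varepsilon\kappa$, so Theorem 2 applies.

**(P2)** *Let $\mathcal X$ and $\mathcal Y$ be disjoint sets of at least $c\nu/2$ sensors each, lying respectively in two close cells. Then some vertex of $\mathcal Y$ has at least $d$ neighbors in $\mathcal X$ in $\mathcal G(t_0)$.*

Apply (12) with $s=|\mathcal Y|$ and $b=|\mathcal X||\mathcal Y|$. For large $n$, a given pair fails with probability at most $n^{-c'|\mathcal Y|/2}\le n^{-cc'\nu/4}$. There are $O(n4^{C\nu})$ pairs, so the union bound tends to zero.

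**(P3)** *There is no set $\mathcal W$ of size $s\ge2$ that is connected in $\mathcal G(t_1)$, is left by at least $c\nu s/2$ edges of $\mathcal H$, and is left by at most $(d-1)s$ edges of $\mathcal G(t_0)$.*

We take a union bound over the trees of $\mathcal H$ that could span $\mathcal W$. Let $b$ be the number of edges of $\mathcal H$ leaving $\mathcal W$. Their labels are independent of the labels on the tree. By (12), each tree contributes at most
$$t_1^{s-1}(C_2\ln^{d-1}n)^s(1-t_0)^b.$$

Suppose first that $s>4/c'$. There are at most $4^{s-1}$ rooted plane trees on $s$ vertices, so $\mathcal H$ has at most $n(4C\nu)^{s-1}$ subtrees of that size. Also $(1-t_0)^b\le n^{-c's}$ and $\nu t_1=O(\ln n)$. For large $n$, the contribution of size $s$ is at most $n^{1-c's/2}$. These terms sum to $O(1/n)$.

Now suppose that $2\le s\le4/c'$. Since $b\ge\sum_{i\in\mathcal W}\deg_{\mathcal H}(i)-s^2$, we have $(1-t_0)^b\le2\prod_{i\in\mathcal W}\pi_i(t_0)$ for large $n$. The sum of these products over all sets of size $s$ is at most $(\ln n)^s$, and each set has $O(1)$ spanning trees. Using $s\le2(s-1)$, the contribution is
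$$O\big(t_1^{s-1}\ln^{ds}n\big)=O\big((t_1\ln^{2d}n)^{s-1}\big)=O(1/\ln n),$$
where the last step uses $\nu\ge(\ln n)^{2d+2}$.

*Step 4: Growing the seed.* Assume the events of Steps 2 and 3. For $t\ge t_0$, let $\mathcal C(t)$ be the closure in $\mathcal G(t)$ of the seed in (P1).

Suppose that a cell contains at least $c\nu/2$ sensors of $\mathcal C(t)$. By (P2), each close cell has fewer than $c\nu/2$ sensors outside $\mathcal C(t)$, and hence more than $c\nu/2$ inside it. Starting from (P1), we conclude that every cell contains at least $c\nu/2$ sensors of $\mathcal C(t)$.

Let $t_0\le t\le t_1$, and let $\mathcal W$ be a component of $\mathcal G(t)-\mathcal C(t)$. Each vertex of $\mathcal W$ has at least $c\nu/2$ neighbors in $\mathcal C(t)$ in the graph $\mathcal H$, but at most $d-1$ in $\mathcal G(t)$. Since $\mathcal G(t_0)\subseteq\mathcal G(t)\subseteq\mathcal G(t_1)$, (P3) forces $|\mathcal W|=1$. So if (iv) holds, Corollary 1 gives (i).

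At time $t_1$ the minimum degree is at least $d$, so no singleton component remains and $\mathcal C(t_1)=\mathcal V$. Then $\mathcal C(t)=\mathcal V$ for all $t\ge t_1$, and Corollary 1 again gives (i). This proves the equivalence and shows that $t^*\le t_1$.

*Step 5: Small subgraphs.* The expected number of triangles in $\mathcal G(t_1)$ is $O(n\nu^2t_1^3)=O(n\ln^3n/\nu)=o(n)$.

Suppose that $\nu\ge n^\beta$, and let $s=\lfloor1/\beta\rfloor+3$. A bilateration ordering on more than $2+1/\beta$ vertices begins with a connected subgraph that has $s$ vertices and at least $2s-3$ edges. The expected number of such subgraphs in $\mathcal G(t_1)$ is
$$O(n\nu^{s-1}t_1^{2s-3})=O(n\nu^{2-s}\ln^{2s}n)=o(1).$$
Markov's inequality gives the last two assertions. ∎
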